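\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{informal}{Informal statement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\SM}{SM}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\kf}[1]{\|#1\|_{(k)}}

\title{Similarity Matching Networks:\\ Hebbian Learning and Spectral Guarantees\\ Over Arbitrary Input Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matching network is a circuit with Hebbian and anti-Hebbian synapses, designed to reduce the dimension of a data stream in real time. Its convergence theory assumes a fixed input covariance. We analyze the network, with settled neurons and random initial weights, on an \emph{arbitrary} input stream in $\R^n$.
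First, with a suitable initial self-inhibition, $2k$ neurons recover the covariance of the stream with spectral error at most $k\lambda_{k+1}$ times logarithmic factors, where $\lambda_{k+1}$ is its $(k+1)$st eigenvalue. This gives a one-pass algorithm for rank-$k$ approximation in the spectral norm whose memory is $nk$ bits up to logarithmic factors. It answers the question of Price and Xun on adversarial streaming PCA with $k$ components, and for $k=1$ it matches their accuracy lower bound up to logarithmic factors.
Second, without any tuning, the cumulative reconstruction error of $2k$ neurons is within a logarithmic factor of that of offline rank-$k$ PCA, and this factor is necessary.
Finally, equal feedforward and lateral time scales are essential: with any other ratio the network fails on a periodic input of rank one.
The proofs rest on an exact identity, by which any two trajectories separate monotonically in an indefinite quadratic form.
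\end{abstract}

\section{Introduction}

Sensory circuits compress their inputs as they arrive, using synapses that respond only to local activity. The similarity matching framework derives such a circuit from the requirement that inner products between outputs reproduce those between inputs~\cite{PHC,PSC}. The resulting network has Hebbian feedforward weights and anti-Hebbian lateral weights.

For a fixed input covariance there is now a substantial theory. Pehlevan, Sengupta and Chklovskii~\cite{PSC} determined the linearly stable equilibria. Centorrino, Bullo and Russo~\cite{CBR} formulated the network in continuous time over three time scales and analyzed it level by level, the slowest level under two conjectures. They proposed the online setting as the next step. Lipshutz and Lipshutz~\cite{LL} proved almost global stability of the averaged dynamics when the two kinds of synapses learn at the same rate. A circuit that works in real time, however, cannot count on a fixed covariance. Its input may change as quickly as its weights do, and then there is no equilibrium to converge to. We ask whether the outputs that the network actually emits are still close to the best ones in hindsight.

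The question also matters for streaming algorithms. The theory of Oja's rule~\cite{Oja} mostly concerns random samples~\cite{AL,CW,GKTY} or slowly drifting covariances~\cite{BJSY}. On arbitrary streams in $\R^n$ with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, Frequent Directions~\cite{GLPW} stores $2k$ vectors and has spectral error at most $k^{-1}\sum_{j>k}\lambda_j$. For a flat noise spectrum this bound is of order $n\lambda_{k+1}/k$. The online embeddings of Karnin and Liberty~\cite{KL} rely on such a sketch or on the full covariance. The closest work to ours is by Price and Xun~\cite{PX}. They showed that Oja's rule finds the top eigenvector of any stream in nearly linear memory once $\lambda_1/\lambda_2$ is polylogarithmic, whereas mergeable summaries need a ratio of about $\sqrt n$. They left the case of $k$ components open.

Our contributions are the following.
\begin{enumerate}
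\item We prove a spectral guarantee for the network on every input stream (Theorem~\ref{thm:spec}). It needs no eigengap, and the input dimension enters only through logarithms.
\item We deduce a one-pass, finite-precision algorithm for $k$ components (Corollary~\ref{cor:stream}), which answers the question of~\cite{PX}. For $k=1$ it improves the squared angular error from $\lambda_2/\lambda_1$ to the optimal $(\lambda_2/\lambda_1)^2$, up to logarithmic factors.
\item We prove that the network started from small weights, with no knowledge of the input, is competitive with offline PCA (Theorem~\ref{thm:trace}). With twice as many neurons as components the ratio is logarithmic, and this is sharp (Theorem~\ref{thm:lower}).
\item We show that separating the two synaptic time scales, which is what makes the offline analysis of~\cite{CBR} possible, is harmful online (Theorem~\ref{thm:rates}).
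\end{enumerate}
To our knowledge, these are the first guarantees for this network that make no statistical or stationarity assumption.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:sm} recalls the problem and the model. Section~\ref{sec:net} describes the structure of the network and the idea of the analysis. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:concl}. All proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\normF{\cdot}$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The Ky Fan norm $\kf{S}\ge\norm{S}$ is the sum of the $k$ largest singular values. The symmetric $m\times m$ matrices form the space $\mathbf S^m$, ordered by $\preceq$. Eigenvalues $\lambda_i(S)$ are listed in decreasing order, and $\tail_k(S)=\sum_{i>k}\lambda_i(S)$. For an orthogonal projector $\Pi$ we put $\Pi^\perp=I-\Pi$. The letter $C$ denotes absolute constants, which may change from line to line. We use two facts about matrices $S\succeq0$.
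\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $\tail_k(S)$ is the minimum of $\tr(\Pi^\perp S)$ over projectors $\Pi$ of rank $k$. Hence it is monotone and superadditive.
\item\label{P2} Since $S\preceq2\Pi S\Pi+2\Pi^\perp S\Pi^\perp$, we have $\kf{S}\le2\tr(\Pi S)+2k\norm{\Pi^\perp S\Pi^\perp}$.
\end{enumerate}

\subsection{Indefinite Forms and Expanding Dynamics}
The synaptic state is a pair $z=(W,M)\in\R^{m\times n}\times\mathbf S^m$, with $\norm{z}^2=\normF{W}^2+\normF{M}^2$. On this space we also use the indefinite form
\[
[h,h']=\langle h_W,h'_W\rangle-\tfrac12\langle h_M,h'_M\rangle,\qquad h=(h_W,h_M).
\]
The contraction arguments of~\cite{CBR} show that a norm of the difference of two trajectories decreases. We show instead that this form increases. Monotone indefinite forms are a known tool for estimating Lyapunov exponents~\cite{Woj} and are the basis of dominance theory~\cite{FS}. Drawing conclusions about most initial states from volume expansion is in the spirit of~\cite{Ran}.

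\section{Similarity Matching}\label{sec:sm}

An \emph{input stream} is any piecewise continuous map $x\colon[0,T]\to\R^n$. A finite list of samples is the special case in which each sample is held for one unit of time. The (unnormalized) covariance of the stream is $A(t)=\int_0^txx^\top ds$. An output $y\colon[0,T]\to\R^m$, with $m\le n$, has similarity matching cost
\[
\SM(t)=\int_0^t\!\!\int_0^t\bigl(x(s)^\top x(s')-y(s)^\top y(s')\bigr)^2\,ds\,ds'.
\]

\subsection{Solution of the Offline Problem}
By the Eckart--Young theorem, the best $k$-dimensional output in hindsight is the projection on the top $k$ eigenvectors of $A(t)$. Its cost is $\SM_k^\star(t)=\sum_{i>k}\lambda_i(A(t))^2$. The covariance of its reconstruction error has norm $\lambda_{k+1}(A(t))$ and trace $\tail_k(A(t))$. No $k$-dimensional output with a fixed linear decoder does better in either measure.

\subsection{Biologically Plausible Model}
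Driven by one time-varying sample, the network of~\cite{CBR} reads
\[
\eps_1\eps_2\dot y=4(Wx-My),\qquad \eps_2\dot M=2(yy^\top-M),\qquad \dot W=4(yx^\top-W).
\]
For frozen input and weights, the neurons contract to $M^{-1}Wx$. As in~\cite{PSC,CBR,LL}, we take them to be settled, which is the limit $\eps_1\to0$. Allowing a continuous learning rate $\eta(t)>0$ and writing $\gamma=1/(2\eps_2)$, we obtain
\begin{equation}\label{eq:leaky}
y=M^{-1}Wx,\qquad \dot W=\eta\,(yx^\top-W),\qquad \dot M=\gamma\eta\,(yy^\top-M).
\end{equation}

\section{The Similarity Matching Network over Arbitrary Input Streams}\label{sec:net}

Except in Theorem~\ref{thm:rates} we take $\gamma=1$. This is the case treated in~\cite{LL}, and it is the value used in the first experiment of~\cite{CBR}. Put $c(t)=\exp\int_0^t\eta$. Multiplying $(W,M)$ by $c$ and $(x,y)$ by $\sqrt{\eta c}$ turns~\eqref{eq:leaky} into
\begin{equation}\label{eq:net}
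y=M^{-1}Wx,\qquad \dot W=yx^\top,\qquad \dot M=yy^\top.
\end{equation}
The learning rate thus only reweights the stream. The choice $\eta=1/(1+t)$ leaves the stream unchanged, and a constant $\eta$ discounts the past exponentially. We state our results for~\eqref{eq:net}.

\paragraph{Initialization.}
Fix a self-inhibition $\theta>0$ and a spread $0<\sigma\le\theta/(4n)$. Let $\Omega$ be the open box of states for which all entries of $W$ and of $M-\theta I$ lie in $(-\sigma,\sigma)$. The initial state $z_0=(W_0,M_0)$ is uniform on $\Omega$, and the stream is fixed before $z_0$ is drawn. Some randomness is needed when $m<n$, because an input orthogonal to the rows of $W_0$ produces no output. For a failure probability $\delta\in(0,\frac12]$ we set
\[
R=\tr A(T)+2m\theta,\qquad L=\log\frac{R}{\sigma\delta}.
\]

\paragraph{The error matrix.}
Define the filters, the stored covariance, the residual and the missed power by
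\[
F=M^{-1}W,\qquad P=W^\top M^{-1}W,\qquad r=x-F^\top y,\qquad \ell=\norm{x}^2-\norm{y}^2.
\]
The filters satisfy $\dot F=M^{-1}yr^\top$, a continuous-time form of Yang's subspace tracker~\cite{Yang}. With $P_0=P(0)$, our object of study is
\[
E(t)=A(t)+P_0-P(t).
\]

\begin{lem}[Basic properties]\label{lem:basic}
For every $z_0\in\Omega$ the solution of~\eqref{eq:net} exists on $[0,T]$, and:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma=M^2-WW^\top$ is constant and $0\preceq\Gamma\preceq2\theta^2I$. Moreover $\norm{F}\le1$, $M$ is nondecreasing, $M\succeq\frac34\theta I$, and $\normF{W}\le\tr M\le R$;
\item $E(t)=\int_0^trr^\top ds$ and $\norm{r}^2\le\ell$. In particular both $P$ and $E$ lie between $0$ and $A+P_0$. Also $\tr P_0\le n\sigma/3$;
\item $\lambda_i(P)\le\lambda_i(M)\le\lambda_i(P)+3\theta\le\lambda_i(A)+4\theta$ for $i\le m$.
\end{enumerate}
\end{lem}
The conservation of $\Gamma$ is a rescaled form of the computation in~\cite[Lemma 2]{LL}. The next lemma shows that $E$ controls the whole history of outputs.

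\begin{lem}[Quality of the outputs]\label{lem:out}
For every $z_0\in\Omega$, $t\le T$ and $k\le m$,
\begin{gather*}
\int_0^t\bigl(x(s)-F(t)^\top y(s)\bigr)\bigl(x(s)-F(t)^\top y(s)\bigr)^\top ds\preceq E(t),\\
\SM(t)\le\SM^\star_k(t)+2\lambda_1(A(t))\kf{E(t)}+5m\theta^2.
\end{gather*}
\end{lem}

Our upper bounds on $E$ come from the following identity.

\begin{lem}[Incremental identity]\label{lem:inc}
Any two solutions $z,z'$ of~\eqref{eq:net} with the same input satisfy
\[
\frac{d}{dt}[z-z',z-z']=(y-y')^\top(M+M')(y-y').
\]
\end{lem}

\subsection{The Core Ideas in the Scalar Case}
Let $m=n=1$ and $W_0>0$. Write $W=\sqrt\Gamma\sinh\varphi$ and $M=\sqrt\Gamma\cosh\varphi$. Then~\eqref{eq:net} gives $\ell\,dt=\sqrt\Gamma\,d\varphi/\sinh\varphi$, so for every input
\[
\int_0^T\ell\,dt\le\sqrt\Gamma\,\log\frac{M_0+\sqrt\Gamma}{W_0}\le M_0\log\frac{2M_0}{W_0}.
\]
Input that the neuron misses makes its weight grow exponentially, and this can last only for a logarithmic time.

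In higher dimensions no single weight has to grow, since the input can rotate and cancel earlier growth. What grows is volume. By Lemma~\ref{lem:inc}, a disc of states that differ only along the strong input directions cannot fold over itself. Missed input expands this disc exponentially. The weights are bounded, so only a small part of the disc can miss much input. The dimension of the disc depends on the number of strong directions and not on $n$, which is why $n$ appears only in logarithms.

\section{Main Results}\label{sec:main}

\begin{informal}
On every input stream, with high probability over the initial weights:
\begin{enumerate}
\item if the self-inhibition starts slightly above the noise level of the input, the network captures everything well above that level;
\item if it starts near zero, the total reconstruction error is within a logarithmic factor of that of offline PCA with half as many components.
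\end{enumerate}
The logarithmic factor cannot be removed, and the two kinds of synapses must learn at the same rate.
\end{informal}

\subsection{Spectral Error}

\begin{thm}[Spectral guarantee]\label{thm:spec}
Let $1\le k\le m/2$, and let $x$ be any input stream with
\begin{equation}\label{eq:theta}
\theta\ge2\log_2(4n)\,\lambda_{k+1}(A(T)).
\end{equation}
With probability at least $1-\delta$,
\[
\norm{E(T)}\le\kf{E(T)}\le C\,(kL+m)\,\theta .
\]
\end{thm}
Since $E$ is nondecreasing, the bound also holds at all earlier times. Nothing is assumed about $\tail_k(A(T))$, which may be of order $n\lambda_{k+1}$ and contain almost all of the input energy. Running a few networks in parallel removes the need to know $\lambda_{k+1}$.

\begin{cor}[Adversarial streaming PCA with $k$ components]\label{cor:stream}
Let $1\le k<n$, $T\in\mathbb N$, $\eps,\delta\in(0,\frac12]$, and $\Lambda=\log(nT/(\eps\delta))$. There is a randomized one-pass algorithm with $O(nk\Lambda^2)$ bits of memory and the following property. For any sequence $x_1,\dots,x_T$ in the unit ball of $\R^n$, with $A=\sum_jx_jx_j^\top$, it returns in factored form a matrix $\hat P\succeq0$ of rank at most $k$ such that, with probability at least $1-\delta$,
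\[
\norm{A-\hat P}\le\kf{A-\hat P}\le Ck\Lambda\log n\,\bigl(\lambda_{k+1}(A)+\eps\bigr).
\]
On this event, if $\lambda_k(A)>0$, the principal angles $\vartheta_i$ between the top $k$ eigenspaces of $A$ and $\hat P$ satisfy
\[
\frac1k\sum_{i=1}^k\sin\vartheta_i\le C\Lambda\log n\;\frac{\lambda_{k+1}(A)+\eps}{\lambda_k(A)}.
\]
\end{cor}

Put $\varrho=\lambda_k/\lambda_{k+1}$. A polylogarithmic $\varrho$ makes the average angle small, and a further factor $k$ makes every angle small. For $k=1$ and $\varrho\ge C\log n\log T$, the algorithm of~\cite[Theorem 1.2]{PX} has $\sin^2\vartheta_1=O(\varrho^{-1}\log n+n^{-9})$. By~\cite[Theorem 1.4]{PX}, reaching $\sin^2\vartheta_1\le1/(C\varrho^2)$ takes $n^2/(C\varrho^3)$ bits when $n$ exceeds a polynomial in $\varrho$. Corollary~\ref{cor:stream} gives $\varrho^{-2}$ times logarithmic factors, so it closes this gap up to such factors.

\subsection{Cumulative Error Without Tuning}

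\begin{thm}[Competitive ratio]\label{thm:trace}
Let $x$ be any input stream and $\theta>0$ any self-inhibition. With probability at least $1-\delta$, for all $t\le T$ and all $1\le k\le m$,
\[
\int_0^t\norm{x-F^\top y}^2ds=\tr E(t)\le CL\Bigl(\frac{m}{m-k+1}\Bigr)^{2}\bigl(\tail_k(A(t))+m\theta\bigr).
\]
\end{thm}
The ratio is $O(L)$ when $m\ge2k$, and $O(k^2L)$ with no spare neuron. The additive term can be made negligible, because with $\sigma=\theta/(4n)$ a small $\theta$ costs only $\log(1/\theta)$ in $L$.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $m\ge1$, $n\ge2m+1$ and $\delta$. Put $N=n-m-1$ and $\sigma=\theta/(4n)$. For every sufficiently small $\theta$ there is a stream with $\lambda_2(A(T))\le3$ and $\tail_1(A(T))\le4N$ on which $\norm{E(T)}\ge NL/5$ with probability at least $1-\delta$.
\end{thm}
Hence the factor $L$ in Theorem~\ref{thm:trace} is necessary for every $k$ and every number of neurons. The example also explains~\eqref{eq:theta}: if $\theta$ is too small, the spectral error can exceed $n\lambda_{k+1}$.

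\subsection{The Role of the Time Scales}
Return to~\eqref{eq:leaky} with $\eta=1$ and any $\gamma>0$. The matching cost is the discounted one,
\[
\SM_{\rm d}(t)=\int_0^t\!\!\int_0^t\e^{s+s'-2t}\bigl(x(s)^\top x(s')-y(s)^\top y(s')\bigr)^2ds\,ds'.
\]
Its offline minimum is zero whenever the input stays in a subspace of dimension $m$.

\begin{thm}[Equal rates are necessary and sufficient]\label{thm:rates}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\gamma=1$, then for every bounded input with values in a subspace of dimension $m$, almost every $z_0\in\Omega$ gives $\SM_{\rm d}(t)=O(t\e^{-t})$.
\item If $\gamma\ne1$ and $x(t)=(2+\cos t)e_1$, then no initial state with $M_0\succ0$ gives $\SM_{\rm d}(t)\to0$.
\end{enumerate}
\end{thm}

\section{Conclusion}\label{sec:concl}
The similarity matching network does not need a stationary environment. With equal synaptic rates and random initial weights, its outputs are comparable to those of offline PCA on every stream. Its local rules also give a spectral guarantee for $k$ components that, to our knowledge, no one-pass algorithm of comparable memory was known to have.

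The results have limits. They assume settled neurons and an input that does not react to the weights. With a constant learning rate, $L$ grows linearly in time. The algorithm of Corollary~\ref{cor:stream} runs in time polynomial in $nT/(\eps\delta)$, and we have not tried to make it fast. We do not know whether the factor $k$ is needed in the bound on $\norm{E}$, nor the right power of $m$ in Theorem~\ref{thm:trace} when $k=m$.

\appendix
\section{Instrumental Results}\label{app:A}

\subsection{Proofs of the Lemmas in Section~\ref{sec:net}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
On $\Omega$, both $\normF{W_0}$ and $\normF{M_0-\theta I}$ are at most $n\sigma\le\theta/4$. Therefore
\begin{equation}\label{eq:init}
\tfrac34\theta I\preceq M_0\preceq\tfrac54\theta I,\qquad
\tfrac12\theta^2I\preceq\Gamma(0)\preceq\tfrac{25}{16}\theta^2I,\qquad
\tr P_0\le\frac{4(n\sigma)^2}{3\theta}\le\frac{n\sigma}3 .
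\end{equation}
Clearly $M$ is nondecreasing, and $\dot\Gamma=y(My-Wx)^\top+(My-Wx)y^\top=0$. Since $I-FF^\top=M^{-1}\Gamma M^{-1}\succeq0$, we get $\norm{F}\le1$ and $\norm y\le\norm x$. Thus $\normF W\le\normF M\le\tr M\le R$, and the solution exists on $[0,T]$. This proves (i).

For (ii), differentiation gives $\dot P=xy^\top F+F^\top yx^\top-F^\top yy^\top F=xx^\top-rr^\top$. Also $\ell-\norm r^2=y^\top(I-FF^\top)y\ge0$.

For (iii), the matrix $M^{-1/2}WW^\top M^{-1/2}=M-M^{-1/2}\Gamma M^{-1/2}$ has eigenvalues $\lambda_1(P),\dots,\lambda_m(P)$. By (i), $0\preceq M^{-1/2}\Gamma M^{-1/2}\preceq3\theta I$. Apply Weyl's inequality and $P\preceq A+\theta I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
We have $\int_0^tyx^\top=W-W_0$ and $\int_0^tyy^\top=M-M_0$. Expanding the first integral therefore gives $E-(F-F(0))^\top M_0(F-F(0))\preceq E$. Using also $\normF W^2\ge\normF M^2-\normF{M_0}^2$, we get
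\begin{align*}
\SM&=\normF A^2-2\normF{W-W_0}^2+\normF{M-M_0}^2\\
&\le\normF A^2-\normF M^2+3\normF{M_0}^2+4\langle W,W_0\rangle-2\langle M,M_0\rangle .
\end{align*}
Here $4\langle MF,W_0\rangle\le\theta\tr M\le2\langle M,M_0\rangle$ and $3\normF{M_0}^2\le5m\theta^2$. Finally, $\lambda_i(M)\ge\lambda_i(P)$ and $A\preceq P+E$ give
\[
\sum_{i\le k}\bigl(\lambda_i(A)^2-\lambda_i(M)^2\bigr)\le2\lambda_1(A)\sum_{i\le k}\bigl(\lambda_i(P+E)-\lambda_i(P)\bigr)\le2\lambda_1(A)\kf E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
Write $\Delta$ for differences. Since $\Delta W\,x=My-M'y'$,
\[
\frac d{dt}\normF{\Delta W}^2=2\Delta y^\top(My-M'y'),\qquad
\frac12\frac d{dt}\normF{\Delta M}^2=\Delta y^\top\Delta M\,(y+y').
\]
Subtract, and note that $2(My-M'y')-\Delta M(y+y')=(M+M')\Delta y$.
\end{proof}

\subsection{Missed Input Expands Volume}
In the rest of this appendix, and in the proofs of Theorems~\ref{thm:spec} and~\ref{thm:trace}, we take $\theta=1$. This is achieved by dividing $(x,y)$ by $\sqrt\theta$ and $(z,\sigma)$ by $\theta$, which does not change $L$. Then $m\le R$, and each of $4n$, $4R$, $1/\sigma$, $1/\delta$ is at most $\e^L$. We write $\phi_t$ for the map $z_0\mapsto z(t)$, a diffeomorphism of $\Omega$ onto an open set. We also put
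\[
\omega(t)=\tr M(t)^{-1},
\]
which is nonincreasing and at most $2m$.

For $u\in\R^m$ let $\cB u=(ux^\top,\,uy^\top+yu^\top)$. The variational equation of~\eqref{eq:net} is
\begin{equation}\label{eq:var}
\dot h=\cB\,h_y,\qquad h_y=M^{-1}(h_Wx-h_My).
\end{equation}
Direct computation gives
\[
[\cB u,h]=u^\top Mh_y,\qquad [\cB u,\cB u]=\norm u^2\ell-(u^\top y)^2 .
\]
In particular $\frac d{dt}[h,h]=2h_y^\top Mh_y$. If $u_1,\dots,u_m$ are the columns of $M^{-1/2}$, then
\begin{equation}\label{eq:div}
\sum_i[\cB u_i,\cB u_i]=\omega\ell-y^\top M^{-1}y,\qquad
\int_0^Ty^\top M^{-1}y\,dt\le\log\frac{\det M(T)}{\det M_0}\le mL .
\end{equation}
Equation~\eqref{eq:var} can be written as $\dot h=\sum_i[\cB u_i,h]\,\cB u_i$, so the first expression in~\eqref{eq:div} is also the divergence of~\eqref{eq:net}.

Fix an interval $I=[t_1,t_2]\subseteq[0,T]$ and a state $z(t_1)\in\phi_{t_1}(\Omega)$. Let $(\mu_i,q_i)$ be orthonormal eigenpairs of $M(t_1)$. Let $(\nu_j,v_j)$ be those of $A_I=A(t_2)-A(t_1)$, in decreasing order. We consider two index sets:
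\begin{enumerate}[label=(\alph*)]
\item $I$ is arbitrary and $\cI=\{(i,j):\nu_j>\mu_i\}$;
\item $I=[0,T]$, condition~\eqref{eq:theta} holds, and $\cI=\{(i,j):j\le k\}$. In this case $\Pi$ denotes the projector on $v_1,\dots,v_k$.
\end{enumerate}
In both cases $\nu_j\le\mu_i$ for $(i,j)\notin\cI$. Let $\cH=\operatorname{span}\{q_iv_j^\top:(i,j)\in\cI\}$ and $d=\dim\cH$. For $h=(h_W,h_M)$, let $h_\parallel$ and $h_\perp$ be the projections of $h_W$ on $\cH$ and on $\cH^\perp$. Note that $\cH$ depends on the state only through $M(t_1)$. It does so measurably: in case (a) it is the positive spectral subspace of $X\mapsto XA_I-M(t_1)X$, and in case (b) it is constant.

The next lemma is a nonlinear counterpart of~\cite[Lemma 2.1]{PX}.

\begin{lem}[Cone estimate]\label{lem:cone}
Let $h$ be the difference between $z$ and another solution of~\eqref{eq:net}, or a solution of~\eqref{eq:var}. If $h(t_1)\in\cH\times\{0\}$, then throughout $I$
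\[
[h,h]\ge\norm{h(t_1)}^2,\qquad \normF{h_\perp}^2\le\tfrac12[h,h]\le\normF{h_\parallel}^2 .
\]
\end{lem}
\begin{proof}
For a difference of solutions put $h_y=y-y'$. In either case $\dot h_W=h_yx^\top$. All lateral matrices involved are $\succeq M(t_1)$, so Lemma~\ref{lem:inc} or its variational form gives
\[
[h,h](t)\ge\norm{h(t_1)}^2+2\int_{t_1}^th_y^\top M(t_1)h_y\,ds .
\]
The functions $v_j^\top x$ are orthogonal in $L^2(I)$, with squared norms $\nu_j$. By Bessel's inequality, for each $i$,
\[
\sum_{j:(i,j)\notin\cI}\bigl(q_i^\top h_W(t)v_j\bigr)^2
=\sum_{j:(i,j)\notin\cI}\Bigl(\int_{t_1}^t(q_i^\top h_y)(v_j^\top x)\,ds\Bigr)^2
\le\mu_i\int_{t_1}^t(q_i^\top h_y)^2ds .
\]
Summing over $i$ gives $\normF{h_\perp}^2\le\frac12[h,h]$. The last claim follows from $[h,h]\le\normF{h_\parallel}^2+\normF{h_\perp}^2$.
\end{proof}

Let $h^1,\dots,h^d$ solve~\eqref{eq:var}, starting at $t_1$ from an orthonormal basis of $\cH\times\{0\}$. Let $G(t)=([h^a,h^b])_{a,b}$ be their Gram matrix, and let $V(t)\in\R^{m\times d}$ have columns $h^a_y$. Then $G(t_1)=I_d$ and $\dot G=2V^\top MV$. So $G$ is nondecreasing, and
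\begin{equation}\label{eq:g}
g:=\log\det G(t_2)=2\int_I\normF{M^{1/2}VG^{-1/2}}^2dt .
\end{equation}
If $d=0$ we set $g=0$.

\begin{lem}[Expansion]\label{lem:exp}
In cases (a) and (b), respectively,
\[
\int_I\omega\ell\,dt\le2g+mL+3\sum_{(i,j)\notin\cI}\frac{\nu_j}{\mu_i},
\qquad\qquad
\int_0^T\omega\,\bigl(\norm{\Pi x}^2-\norm y^2\bigr)dt\le4g+mL .
\]
\end{lem}
\begin{proof}
\emph{A pointwise inequality.} Fix $t\in I$ and let $H_t$ be the span of the $h^a(t)$. By Lemma~\ref{lem:cone}, $[\cdot,\cdot]$ is an inner product on $H_t$, and $h\mapsto h_\parallel$ maps $H_t$ bijectively onto $\cH$. For $u\in\R^m$, let $\alpha(u)$ and $\beta(u)$ be the norms, for this inner product, of the functionals $h\mapsto[\cB u,h]$ and $h\mapsto\langle(\cB u)_\perp,h_\perp\rangle$ on $H_t$.

Choose $h\in H_t$ with $h_\parallel=(\cB u)_\parallel$. Then $[\cB u-h,\cB u-h]\le\normF{(\cB u)_\perp-h_\perp}^2$, because the $M$-component enters the form with a negative sign. Expand both sides and use $\normF{h_\perp}^2\le\frac12[h,h]$. This gives
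\begin{equation}\label{eq:point}
[\cB u,\cB u]-\normF{(\cB u)_\perp}^2\le2\bigl(\alpha(u)+\beta(u)\bigr)\sqrt{[h,h]}-\tfrac12[h,h]\le4\alpha(u)^2+4\beta(u)^2 .
\end{equation}
We will sum~\eqref{eq:point} over $u=u_1,\dots,u_m$, integrate, and use~\eqref{eq:div}. Since $\alpha(u)=\norm{G^{-1/2}V^\top Mu}$, equation~\eqref{eq:g} says that $\int_I\sum_i\alpha(u_i)^2=g/2$.

\emph{Case (a).} Lemma~\ref{lem:cone} gives $\beta(u)^2\le\frac12\normF{(\cB u)_\perp}^2$. Moreover
\[
\int_I\sum_i\normF{(\cB u_i)_\perp}^2dt=\int_I\sum_{(i,j)\notin\cI}(q_i^\top M^{-1}q_i)(v_j^\top x)^2dt\le\sum_{(i,j)\notin\cI}\frac{\nu_j}{\mu_i},
\]
and the first claim follows.

\emph{Case (b).} Put $b=\Pi^\perp x$ and $\lambda=\lambda_{k+1}(A(T))$. Now $(\cB u)_\perp=ub^\top$, so $\sum_i\normF{(\cB u_i)_\perp}^2=\omega\norm b^2$. It remains to show that $\int\sum_i\beta(u_i)^2\le g/2$. Since $h^a_\perp(t)=\int_0^th^a_yb^\top ds$, we have
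\[
\sum_i\beta(u_i)^2=\normF{M^{-1/2}QG^{-1/2}}^2,\qquad Q(t)=\int_0^tb(t)^\top b(s)\,V(s)\,ds .
\]
We bound $Q$ by the dyadic method of Rademacher and Menshov, which is used for a similar purpose in~\cite[Lemma 2.5]{PX}. The Hilbert norms $|X|_t=\normF{XG(t)^{-1/2}}$ on $\R^{m\times d}$ are nonincreasing in $t$. Let $J=\lceil\log_2n\rceil$. As $\int_0^T\norm b^2\le n\lambda$, we can cut $[0,T]$ into $2^J$ cells with $\int\norm b^2\le\lambda$ on each. Group the cells into a binary tree of intervals. The region $\{s<t\}$ splits into $J+1$ families: the triangles inside the cells and, for each level, the rectangles $S\times S'$ with $S$ the left sibling of $S'$. Accordingly $Q=Q_0+\dots+Q_J$.

On a cell $S$ we have $|Q_0(t)|_t\le\norm{b(t)}\int_S\norm{b(s)}\,|V(s)|_s\,ds$. By Cauchy--Schwarz, $\int_S|Q_0|_t^2\le\lambda^2\int_S|V|_s^2$. Next, the integral operator with kernel $b(t)^\top b(s)$ has norm $\lambda$ on $L^2[0,T]$, and hence also on Hilbert-space-valued functions. For siblings $S,S'$ of level $j$ with common endpoint $t_0$, it follows that
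\[
\int_{S'}|Q_j(t)|_t^2dt\le\int_{S'}|Q_j(t)|_{t_0}^2dt\le\lambda^2\int_S|V(s)|_{t_0}^2ds\le\lambda^2\int_S|V(s)|_s^2ds .
\]
The intervals within a family are disjoint, so $\int_0^T|Q_j|_t^2\le\lambda^2\int_0^T|V|_t^2$ for each $j$. By~\eqref{eq:theta}, $(J+1)\lambda\le\frac12$. The triangle inequality and $M\succeq\frac34I$ now give
\[
\int_0^T\sum_i\beta(u_i)^2\le\frac43\int_0^T|Q|_t^2\le\frac13\int_0^T|V|_t^2\le\frac49\int_0^T|M^{1/2}V|_t^2\le\frac g2 .\qedhere
\]
\end{proof}

\subsection{Large Expansion Is Unlikely}
Let $p_t$ be the density of $z(t)$, taken continuous on $\phi_t(\Omega)$ and zero elsewhere. Call $z(t)$ \emph{$\rho$-regular} if $p_t\ge p_t(z(t))/2$ on the ball of radius $\rho$ around $z(t)$.

\begin{lem}[Volume bound]\label{lem:vol}
In cases (a) and (b), for all $\rho,\delta'>0$, the probability that $z(t_1)$ is $\rho$-regular and
\[
g>2d\log(\sqrt2R/\rho)+2\log(2/\delta')
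\]
is at most $\delta'$.
\end{lem}
\begin{proof}
Condition on $M(t_1)$, which fixes $\cH$, and then on $z(t_1)_\perp$. The remaining variable $\xi=z(t_1)_\parallel$ ranges over an open subset $\mathcal O$ of $\cH$. By Lemma~\ref{lem:cone}, the map $\xi\mapsto z(t_2)_\parallel$ is injective on $\mathcal O$, and its Jacobian has absolute value at least $2^{-d/2}\e^{g/2}$. Its image lies in the ball $B_R$ of $\cH$. Hence $\int_{\mathcal O}\e^{g/2}d\xi\le2^{d/2}\operatorname{vol}B_R$.

The conditional density of $\xi$ is proportional to $p_{t_1}$. At a regular point it is therefore at most $2/\operatorname{vol}B_\rho$. So the conditional expectation of $\e^{g/2}\mathbf 1_{\rm regular}$ is at most $2(\sqrt2R/\rho)^d$. Apply Markov's inequality.
\end{proof}

Theorem~\ref{thm:spec} needs regularity only at time $0$. For Theorem~\ref{thm:trace} we need to know that no input can destroy it later.

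\begin{lem}[Persistence of regularity]\label{lem:reg}
There is $\rho\in[\e^{-CL},1]$ such that, with probability at least $1-\delta/2$, the state $z(t)$ is $\rho$-regular for all $t\in[0,T]$.
\end{lem}
\begin{proof}
Take two solutions starting in $\Omega$, fix $t$, and put $a=\norm{\Delta z(t)}$. The constant matrix $\Delta\Gamma$ satisfies $\normF{\Delta\Gamma}\le3Ra$. At time $0$,
\[
\normF{\Delta(M_0^2)}=\normF{M_0\Delta M_0+\Delta M_0M_0'}\ge\tfrac32\normF{\Delta M_0},\qquad
\normF{\Delta(W_0W_0^\top)}\le\tfrac12\normF{\Delta W_0}.
\]
Thus $\normF{\Delta M_0}\le\frac13\normF{\Delta W_0}+2Ra$. By Lemma~\ref{lem:inc},
\[
a^2\ge[\Delta z,\Delta z](t)\ge\tfrac89\normF{\Delta W_0}^2-4R^2a^2+\tfrac32\int_0^t\norm{\Delta y}^2ds .
\]
Together with $\normF{\Delta\dot M}\le2\norm x\norm{\Delta y}$, this yields
\begin{equation}\label{eq:back}
\norm{\Delta z_0}\le CRa,\qquad \norm{\Delta y}_{L^2[0,t]}\le CRa,\qquad \sup_{s\le t}\normF{\Delta M(s)}\le CR^2a .
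\end{equation}
By Liouville's formula and~\eqref{eq:div},
\[
\log p_t(z(t))=-\log\operatorname{vol}\Omega-\int_0^t(\omega\ell-y^\top M^{-1}y)\,ds .
\]
The integrands of the two solutions differ by at most $Cm(\normF{\Delta M}\norm x^2+\norm x\norm{\Delta y})$. By~\eqref{eq:back}, $\log p_t$ is $CR^4$-Lipschitz on $\phi_t(\Omega)$.

Let $\rho_0=\sigma\delta/(4n^2)$. The box $\Omega$ has at most $2n^2$ coordinates, so with probability at least $1-\delta/2$ it contains the closed ball of radius $\rho_0$ around $z_0$. The image of the open ball under $\phi_t$ is an open set containing $z(t)$. Its boundary lies in the image of the sphere, which by~\eqref{eq:back} is at distance at least $\rho_0/(CR)$ from $z(t)$. So $\phi_t(\Omega)$ contains the ball of that radius around $z(t)$. The claim follows with $\rho=\rho_0/(CR^4)$ and $C$ large enough.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:main}}

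\subsection{Proof of Theorem~\ref{thm:spec}}
\begin{proof}
Use case (b), in which $d=mk$. By Lemma~\ref{lem:vol} with $\delta'=\delta/2$ and Lemma~\ref{lem:reg} at $t=0$, we have $g\le CmkL$ with probability at least $1-\delta$. Put $D(t)=\int_0^t(\norm{\Pi x}^2-\norm y^2)\,ds$. On this event Lemma~\ref{lem:exp} gives
\[
\int_0^T\omega\,dD\le CmkL .
\]
We have $\Pi^\perp(A(t)+P_0)\Pi^\perp\preceq2I$, and $P$ has rank at most $m$. By Lemma~\ref{lem:basic}(ii), $\tr(\Pi^\perp P)\le2m$ and $\norm{\Pi^\perp E\Pi^\perp}\le2$. By Lemma~\ref{lem:basic}(iii),
\[
\int_0^t\norm y^2ds\le\tr M\le\tr P+3m\le\tr(\Pi P)+5m .
\]
Therefore $D(t)\ge\tr(\Pi E(t))-6m\ge-6m$ for all $t$. Since $\omega$ is nonincreasing and at most $2m$, integration by parts gives
\[
\omega(T)D(T)=\int_0^T\omega\,dD+\int_0^TD\,d\omega\le CmkL+12m^2 .
\]
For $i>k$, Lemma~\ref{lem:basic}(iii) gives $\lambda_i(M(T))\le5$. So $\omega(T)\ge(m-k)/5\ge m/10$. Hence $\tr(\Pi E(T))\le C(kL+m)$, and~\ref{P2} completes the proof.
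\end{proof}

\subsection{Proof of Corollary~\ref{cor:stream}}
\begin{proof}
Take $m=2k$, padding the samples with zeros if $n<2k$. Hold each sample for one unit of time, and put $\sigma=\eps/(4n)$. As is done with learning rates in~\cite{PX}, we run one network for each $\theta=2^j\eps\le4T\log_2(4n)$, $j\ge0$. There are $O(\Lambda)$ networks, and each has $L=O(\Lambda)$. The smallest value $\theta^*$ that satisfies~\eqref{eq:theta} is at most $\eps+4\log_2(4n)\lambda_{k+1}(A)$. To keep rounding errors from accumulating, we add a little noise to the weights.

\emph{Step 1: Theorem~\ref{thm:spec} tolerates noise.} Cut each unit of time into $\lceil1/\eps\rceil$ equal steps, for a total of $K$ steps. Each carries input energy $\int\norm x^2\le\eps\le\theta$. After each step add to $z$ an independent uniform element of $\zeta\Omega$, where $\zeta=c\theta/(KR)$ and $c$ is a small absolute constant. Condition on these increments.

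The matrix $M$ is still nondecreasing. While $\normF W\le\tr M\le R$, an increment changes $\Gamma$ by at most $CR\zeta\theta$ in norm, so all of them together change it by at most $Cc\theta^2$. By~\eqref{eq:init} and induction on the steps, the inequalities of Lemma~\ref{lem:basic}(i) persist. The formula $v^\top Pv=\max_u(2u^\top Wv-u^\top Mu)$ shows that $P$ is a subadditive and homogeneous function of $z$. Add to $P_0$ the values of this function at all the increments, and define $E$ with the enlarged $P_0$. Then $\tr P_0\le n\sigma=\eps/4$, both $P$ and $E$ lie between $0$ and $A+P_0$, and Lemma~\ref{lem:basic}(iii) follows as before.

A fixed translation changes neither differences of solutions nor solutions of~\eqref{eq:var}. Hence Lemmas~\ref{lem:cone}--\ref{lem:vol} hold in case (b) with the same proofs, and regularity at time $0$ is unaffected. The proof of Theorem~\ref{thm:spec} uses nothing else. So every network satisfies $P(T)\preceq A+\eps I$. Moreover, with probability at least $1-\delta/2$, the network with $\theta=\theta^*$ satisfies
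\[
\kf{P(T)}\ge\kf A-\kf{E(T)}\ge\kf A-Ck\Lambda\theta^* .
\]

\emph{Step 2: finite precision.} Suppose the stored state is within $\zeta'$ of the state of the noisy network at the start of a step. Within distance $\theta/4$ of the trajectory we have $M\succeq\theta I/2$ and $\norm F\le2$, so the vector field is $C\norm x^2/\theta$-Lipschitz there. The step has energy at most $\theta$, so it amplifies errors by at most a constant. For $\zeta'=\e^{-C\Lambda}$, Euler's method with $\e^{O(\Lambda)}$ substeps and $O(\Lambda)$-bit numbers therefore computes the end of the step to within $C\zeta'$.

The algorithm then adds its own uniform element of $\zeta\Omega$, generating only the bits needed to store the sum to within $\zeta'$. The unrounded sum and the next state of the noisy network are uniform on two translates of $\zeta\Omega$ that differ by at most $C\zeta'$. They can be coupled to coincide except with probability $Cn^2\zeta'/(\zeta\sigma)$. When they do, the stored state is again within $\zeta'$. If the constant in $\zeta'=\e^{-C\Lambda}$ is large, the coupling succeeds for all steps and all networks with probability at least $1-\delta/2$. Each network needs $O(nk\Lambda)$ bits.

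\emph{Step 3: selection.} For each network, an approximate singular value decomposition of $M^{-1/2}W$ gives a matrix $\hat P\succeq0$ of rank at most $k$ with $\hat P\preceq P(T)+\eps I$ and $\tr\hat P\ge\kf{P(T)}-\eps$. Return the one of largest trace. Let $\Pi$ project on the top $k$ eigenvectors of $A$, and put $\hat E=A+2\eps I-\hat P\succeq0$. Both $\Pi^\perp\hat P\Pi^\perp$ and $\Pi^\perp\hat E\Pi^\perp$ have norm at most $\lambda_{k+1}(A)+2\eps\le3\theta^*$. Therefore
\[
\tr(\Pi\hat E)=\kf A+2k\eps-\tr\hat P+\tr(\Pi^\perp\hat P)\le Ck\Lambda\theta^* .
\]
By~\ref{P2}, $\kf{A-\hat P}\le\kf{\hat E}+2k\eps\le Ck\Lambda\theta^*$, which is the first claim.

For the second, let $U\in\R^{n\times k}$ contain the top eigenvectors of $A$, and let $\hat\Pi$ project on the top $k$ eigenvectors of $\hat P$. The singular values of $\hat\Pi^\perp U$ are the $\sin\vartheta_i$. Since $\hat\Pi^\perp U=\hat\Pi^\perp(A-\hat P)U\,(U^\top AU)^{-1}$, their sum is at most $\kf{A-\hat P}/\lambda_k(A)$.
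\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}
\begin{proof}
Choose a grid of at most $R$ times, including $0$ and $T$, with input energy at most $1$ in each cell. Across a cell $\tr E$ grows by at most $1$, so it suffices to treat grid times $t$. Across a cell $M$ grows by at most $I\preceq\frac43M$, so $\omega$ falls by at most a factor $3$.

Apply Lemma~\ref{lem:vol} in case (a), with $\delta'=\delta/(2R^2)$, to every interval $I=[t_1,t_2]$ with endpoints in the grid. By Lemma~\ref{lem:reg}, with probability at least $1-\delta$ we have $g\le CL(d+1)$ for all of them. On this event Lemma~\ref{lem:exp} gives, for all $k\ge1$,
\begin{equation}\label{eq:epoch}
\int_I\omega\ell\,ds\le CL\Bigl(m+\sum_{i,j}\min\{1,\nu_j/\mu_i\}\Bigr)\le CL\bigl(mk+\omega(t_1)\tail_k(A_I)\bigr).
\end{equation}

Cut $[0,t]$ into epochs. Each epoch ends at the first grid time at which $\omega$ is at most half of its value at the start of the epoch, or at $t$ if that comes first. On an epoch $[t_1,t_2]$ we have $\omega\ge\omega(t_1)/6$. The numbers $1/\omega(t_1)$ at least double from one epoch to the next, so they sum to at most $2/\omega(t)$. Divide~\eqref{eq:epoch} by $\omega(t_1)$ and sum over the epochs. Using $\ell\ge0$ and~\ref{P1}, we get
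\begin{equation}\label{eq:sum}
\tr E(t)\le\int_0^t\ell\,ds\le CL\Bigl(\tail_k(A(t))+\frac{mk}{\omega(t)}\Bigr).
\end{equation}
Put $\tau=\tail_k(A(t))+4m$.

\emph{Case $k<m$.} By Lemma~\ref{lem:basic}(iii), the $m-k$ smallest eigenvalues of $M(t)$ sum to at most $\tau$. So $\omega(t)\ge(m-k)^2/\tau$, and~\eqref{eq:sum} gives the claim.

\emph{Case $k=m$.} Let $t'$ be the first grid time in $[0,t]$ with $\omega(t')\le1/(4\tau)$, or $t'=t$ if there is none. Since $\omega(0)\ge\frac45$, we have $\omega(t')\ge1/(12\tau)$. By~\eqref{eq:sum}, $\tr E(t')\le CLm^2\tau$.

Suppose $t'<t$, and let $\Pi$ project on the top $m$ eigenvectors of $A(t)$. On $[t',t]$ we have $M\succeq4\tau I$, and both $\tr(\Pi^\perp P)$ and $\tr(\Pi^\perp E)$ are at most $\tau$. From $P=F^\top MF$ we get $\normF{F\Pi^\perp}^2\le\frac14$. Also $I-FF^\top=M^{-1}\Gamma M^{-1}\preceq\frac14I$. Hence $F\Pi F^\top\succeq\frac12I$. As $\Pi$ has rank $m$, this implies
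\[
\norm{\Pi r}^2\le2\norm{F\Pi r}^2\le4\norm{Fr}^2+\norm{\Pi^\perp r}^2 .
\]
Finally, $Fr=(I-FF^\top)y$, so
\[
\norm{Fr}^2\le y^\top M^{-1}\Gamma M^{-1}y=-\frac d{dt}\tr(M^{-1}\Gamma).
\]
Thus $\int\norm{Fr}^2\le3m\le\tau$, while $\int\norm{\Pi^\perp r}^2\le\tr(\Pi^\perp E(t))\le\tau$. Therefore $\int_{t'}^t\norm r^2\le6\tau$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
In this proof $\theta\to0$, and implied constants may depend on $m,n,\delta$. Let $e_1,\dots,e_m$, $f_0,\dots,f_N$ be the standard basis of $\R^n$, and put $a=\frac14\log(1/\theta)$.

\emph{The stream.} First present $e_1,\dots,e_m$, each for one unit of time. Then run rounds $j=1,\dots,N$. Round $j$ presents $f_0$ for time $a$, followed by the \emph{turn}
\[
x(s)=(\cos s-\sin s)f_0+(\cos s+\sin s)f_j,\qquad 0\le s\le\pi/2 .
\]
The compression of $A(T)$ to $f_0^\perp$ is diagonal, with $m$ entries $1$ and $N\ge m$ entries $1+\pi/2$. This gives the bounds on $\lambda_2$ and $\tail_1$. Also $\tr A(T)=O(a)$, so $L=(4+o(1))a$.

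\emph{The linear system $\dot v=xx^\top v$ during the rounds.} Turn $j$ acts only on the coordinates $(v_0,v_j)$, and any part of it has norm at most $\e^\pi$. It admits the solution $v(s)=\e^s(\cos s\,f_0+\sin s\,f_j)$, so the whole turn maps $f_0$ to a multiple of $f_j$. The outgoing $v_0$ therefore depends only on the incoming $v_j$, which no earlier round has touched. Consequently a solution started at any time with norm $1$ has $|v_0|\le\e^\pi$ at the end of every round, and all its coordinates stay $O(\e^a)$. So all forward transition matrices have norm $O(\theta^{-1/4})$.

\emph{The network.} Apply Theorem~\ref{thm:trace} on $[0,m]$ with $k=m$. With probability at least $1-\delta$ we have $\tr E(m)=O(a\theta)$. By Lemma~\ref{lem:basic}(iii), $\norm{M(m)-I}=O(a\theta)$. Let $Z$ be the restriction of $W$ to the span of the $f_j$. It has not changed so far, so $\norm{Z(m)}\le\theta$. During the rounds,
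\[
\dot Z=Zxx^\top+(M^{-1}-I)Zxx^\top .
\]
As long as $\norm{M^{-1}-I}\le\theta^{1/2}$, variation of constants gives $\sup\norm Z\le O(\theta^{3/4})+O(a\theta^{1/4})\sup\norm Z$. So $\norm y=O(\theta^{3/4})$, and $M$ changes by $O(a\theta^{3/2})$. For small $\theta$ the condition on $M$ therefore holds up to time $T$. Since $\norm{r-x}\le\norm y$, we conclude that $f_0^\top E(T)f_0\ge(1-o(1))Na\ge NL/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\begin{proof}
(i) In the variables of~\eqref{eq:net} we have $\SM_{\rm d}(t)=\e^{-2t}\SM(t)$, $\tr A(t)=O(\e^t)$ and $\tail_m(A(t))=0$. Apply Theorem~\ref{thm:trace} with $k=m$, $T=j$ and $\delta=j^{-2}$, for $j=2,3,\dots$. By the Borel--Cantelli lemma, $\tr E(t)=O(t)$ almost surely. Lemma~\ref{lem:out} then gives $\SM(t)=O(t\e^t)$.

(ii) Solutions exist for all time, since $M(t)\succeq\e^{-\gamma t}M_0$. Suppose $\SM_{\rm d}(t)\to0$. On $[0,2\pi]$ put $\psi(s)=2+\cos s$ and $y_j(s)=y(2\pi j+s)$. The kernels $y_j(s)^\top y_j(s')$ converge to $\psi(s)\psi(s')$ in Hilbert--Schmidt norm. They have rank at most $m$, so they converge in trace norm too. Write $y_j=\psi q_j+\tilde y_j$, with $q_j\in\R^m$ and the components of $\tilde y_j$ orthogonal to $\psi$. Compressing the kernels to $\psi$ and to $\psi^\perp$ shows that $\norm{q_j}\to1$ and $\tilde y_j\to0$ in $L^2$.

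In particular the output energy per period is bounded, so $W$ and $M$ are bounded. Pass to a subsequence along which $q_j\to q$ and $(W,M)(2\pi j)$ converges. The shifted weights then converge uniformly on $[0,2\pi]$. Their limit solves the two differential equations in~\eqref{eq:leaky} with $y=\psi q$, and it satisfies $My=Wx$, that is, $Mq=We_1$. The function $u=q^\top Mq=q^\top We_1$ thus obeys both $\dot u=\gamma(\psi^2-u)$ and $\dot u=\psi^2-u$. Since $\gamma\ne1$, we get $u=\psi^2$ and $\dot u=0$, a contradiction.
\end{proof}

\end{document}
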